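# On the Cost of Silence in Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedforward spiking neural network (SNN) emits nothing while its input is silent, but its membrane potentials keep leaking. We ask what it takes to carry a count through such pauses. For functions that depend only on the order of the input spikes, the answer is governed by the largest prime $p$ dividing the order of a group in the automaton of the function. Suppose that $p\ge3$ and that pauses last up to $B$ membrane half-lives. Then some neuron needs $(p-2)B-O(\log p)$ incoming connections, whatever the size, depth and real weights of the network, and $pB+O(p)$ connections per neuron suffice. The same bounds hold for the number of binary digits of the weights. The constant $p-2$ is exact for selecting every $p$-th spike of a jittered train. Letting $B\to\infty$, we characterize the order-dependent functions that are representable on all inputs: they are the finite-state functions whose groups are $2$-groups.

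## 1. Introduction

Much of the appeal of neuromorphic computing comes from sparse activity, since a network that waits for its next input has nothing to compute. Waiting does affect what the network has stored. A feedforward SNN keeps all of its memory in membrane potentials, and these decay exponentially.

Hundrieser, Tuchel, Kong and Schmidt-Hieber (2025), cited below as [HTKS], showed that the decay can often be made irrelevant. They study spike train functions with the *monotone scaling property*, meaning that only the order of the input spikes matters. They represent large classes of such functions exactly, for pauses of any length. For instance, a chain of $k$ neurons with unit weights passes on every $2^k$-th input spike.

Their periodic functions all have a power of two as period. This suggests looking at the function $\mathrm{DIV}_m$ that keeps every $m$-th spike, already for $m=3$, and more generally at the following question:

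> *Which resources does a feedforward SNN need to represent an order-dependent function, in terms of the longest silence that it has to survive?*

### 1.1. Contributions: Memory across Silence

- **A lower bound that size and depth cannot offset:** Counting modulo an odd prime $p$ through pauses of up to $B$ half-lives requires a neuron with at least $(p-2)B-\log p-2$ incoming connections. It also requires weights with that many binary digits (Theorem 3.3 and Corollary 3.4). In contrast, fan-in two is universal for Boolean circuits and ReLU networks.

- **A matching construction:** Fan-in and precision $pB+O(p)$ suffice, even if input spikes may be arbitrarily close together (Theorem 3.2). For $\mathrm{DIV}_p$ with gaps in $[B-1,B]$, we determine the optimal fan-in up to an additive $O(\log p)$ (Theorem 3.5).

- **The exact range of universal representation:** On unrestricted inputs, the representable order-dependent functions are the finite-state functions whose groups are $2$-groups (Corollary 3.6). In particular, no leaky feedforward SNN represents $\mathrm{DIV}_3$.

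- **Failure on typical inputs:** For renewal inputs, a network below the threshold cannot even favor one residue class modulo $p$ over another in upper density (Theorem 3.7).

### 1.2. Related work on Memory in (Spiking) Neural Networks

The closest work is [HTKS], from which we take the model, the Boolean gates, the binary clocks and the delay mechanism. Their lower bounds count functions and concern the total number of weights. Ours apply to each individual function and to networks of unlimited size. Ramaswamy and Banerjee (2014) characterize the transformations computed by feedforward networks of abstract spiking neurons. They observe that an output may depend on arbitrarily old input, and then work in a regime that excludes this. Such dependence is our subject. The spiking counters of Hitron and Parter (2019) store their state in feedback loops, which are not available here.

The description of an integrate-and-fire neuron by monotone circle maps is classical (Keener et al., 1981; Brette, 2004). Periodic forcing can sustain several phase-locked responses, while aperiodic forcing tends to merge them (Tiesinga et al., 2002; Brette and Guigon, 2003). Lemma 5.5 can be read as a quantitative version of this effect, in which the drive may react to the timing in order to keep the responses apart.

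Krohn–Rhodes theory has been applied to recurrent cascades and state-space models (Knorozova and Ronca, 2023; Sarrof et al., 2024; Nowak et al., 2026). In particular, Shakerinava et al. (2026) show that finite-precision diagonal state-space models track exactly the solvable groups. These works concern clocked models and decide whether a computation is possible. We are not aware of earlier bounds on its cost under uncertain timing.

Two further ideas are borrowed. Robustness forces finitely many states (Casey, 1996; Maass and Orponen, 1998), which we adapt from noise to timing in Lemma 5.4. The last step of Proposition 5.6 is the standard reduction of a group extension to an ergodic component (Zimmer, 1976).

### 1.3. Notation

The symbol $\log$ stands for the binary logarithm, $\mathbb 1$ for an indicator, and $\mathbb Z_p$ for the integers modulo $p$. The words over an alphabet $\Sigma$ form the set $\Sigma^*$, and the nonempty words form $\Sigma^+$. A statement holds *eventually* if it holds at all sufficiently late events.

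## 2. Spiking Neural Networks (SNNs)

### 2.1. Neuronal spiking model

A spike train is a subset of $(0,\infty)$ with finitely many points in each bounded interval. Given $d$ input spike trains, let $\tau_1<\tau_2<\dots$ enumerate their union. We call the index $t$ an *event*. Its *letter* $\sigma_t\in\Sigma:=\{0,1\}^d\setminus\{0\}$ records which inputs spike at $\tau_t$.

Potentials decay like $e^{-s/h}$ for a fixed $h\in(0,\infty)$. We take the half-life $h\ln2$ as the unit of time. The *gap* and the *decay factor* at event $t\ge2$ are then
$$\xi_t:=\tau_t-\tau_{t-1},\qquad \lambda_t:=2^{-\xi_t},$$
and we set $\lambda_1:=0$.

The *drive* $u_t$ of a neuron is the sum of the weights from those predecessors that spike at event $t$. Evaluated at the events, the dynamics of [HTKS, (2.1)] read
$$y_t=\lambda_tx_{t-1}+u_t,\qquad x_t=y_t\,\mathbb 1(0<y_t\le1),\qquad x_0=0.\tag{2.1}$$
The neuron spikes at event $t$ if and only if $y_t>1$. We call $x_t$ its *potential*. Its *status* is $\mathbb 1(y_t>1)-\mathbb 1(y_t\le0)$, a quantity also used in [HTKS, Appendix D].

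### 2.2. Feedforward SNNs and their resources

A feedforward SNN is a finite acyclic network of such neurons, with real weights and one output neuron. A neuron with a single incoming weight $2$ copies its input. Inserting such neurons gives the layered form of [HTKS] at polynomial cost in size, and affects none of the bounds below.

The *fan-in* of an SNN is the largest number of nonzero weights entering one neuron. Its *precision* is the least integer $b\ge0$ such that all weights lie in $2^{-b}\mathbb Z$, or $\infty$ if there is none. Let $W$ be the set of subset sums of the weights entering a neuron. If the fan-in *or* the precision is at most $K$, then
$$|W\cap(0,1)|\le2^K.\tag{2.2}$$

Throughout, $J\subseteq(0,\infty)$ is an interval of positive length. An SNN *represents $F$ on $J$* if it agrees with $F$ on every input whose gaps all lie in $J$. We write $\kappa(F,J)$ for the least fan-in and $\pi(F,J)$ for the least precision of such an SNN.

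## 3. Representation of Spike Train Functions across Silence

We call $F$ an *order function* if there is a map $\hat F:\Sigma^+\to\{0,1\}$ such that the output of $F$ is always
$$\{\tau_t:\hat F(\sigma_1\cdots\sigma_t)=1\}.$$
These are exactly the input-dominated, causal, monotone scaling functions of [HTKS, Definition 3.1], because two finite inputs with the same word differ by an increasing bijection of time.

**Definition 3.1.** Words $\mathsf v,\mathsf v'\in\Sigma^*$ are *equivalent* if $\hat F(\mathsf{vw})=\hat F(\mathsf v'\mathsf w)$ for all $\mathsf w\in\Sigma^+$. Let $Q_F$ be the set of equivalence classes. Appending a word defines a map $Q_F\to Q_F$, and these maps form a monoid $M_F$. A *group of $F$* is a subset of $M_F$ that is a group under the product of $M_F$.

The function $F$ is *finite-state* if $Q_F$ is finite. It is *solvable* if, in addition, all its groups are solvable. For finite-state $F$, let $p(F)$ be the largest prime dividing the order of a group of $F$, with $p(F):=1$ if there is none.

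For example, $\mathrm{DIV}_m$ has monoid $\mathbb Z_m$, so $p(\mathrm{DIV}_m)$ is the largest prime factor of $m$.

### 3.1. Bounded Gaps

**Theorem 3.2 (Representation theorem).** *Let $F$ be a solvable order function and $p:=p(F)$.*

1. *If $p\le2$, then $F$ is represented on $(0,\infty)$ by an SNN with fan-in at most $3$ and integer weights.*
2. *If $p\ge3$ and $0<B<\infty$, then $F$ is represented on $(0,B]$ by an SNN whose fan-in and precision are both at most*
$$pB+p\min(B,2)+4\log p+12.$$
*For fixed $F$, its number of neurons is polynomial in $1+B$.*

A *gap law with parameters $(\mu,\beta)$* is a probability distribution on $(0,\infty)$ with finite mean $\mu$ and a density bounded by $\beta$, where $\beta\ge1$.

**Theorem 3.3 (Lower bound for fan-in and precision).** *Suppose that an SNN represents the order function $F$ on $J$. Then $F$ is solvable. If the SNN has fan-in at most $K$ or precision at most $K$, then every gap law on $J$ satisfies*
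$$K\ge(p(F)-2)\,\mu-\log\beta-2.$$

The first assertion shows that Theorem 3.2 omits no representable function. The second gives the cost of silence.

**Corollary 3.4.** *Let $F$ be solvable with $p:=p(F)\ge3$, and let $0<B<\infty$. Then*
$$(p-2)B-\log p-2\ \le\ \kappa(F,(0,B])\ \le\ pB+p\min(B,2)+4\log p+12,$$
*and the same bounds hold for $\pi(F,(0,B])$.*

Indeed, for $B>2/p$ we apply Theorem 3.3 to the uniform law on $[B-2/p,B]$, which has $\mu=B-1/p$ and $\beta=p/2$. For smaller $B$ the lower bound is negative. The next result shows that the factor $p(F)-2$ in Theorem 3.3 cannot be improved.

**Theorem 3.5 (Sharp constant).** *For every odd prime $p$ and every $B\ge3$,*
$$-\log p-2\ \le\ \kappa(\mathrm{DIV}_p,[B-1,B])-(p-2)B\ \le\ 4\log p+14.$$

Some remarks help to interpret these bounds.

1. The mechanism is as follows. Some single neuron has to keep $p$ possible histories apart, and these histories take turns at spiking. Two neighboring histories need $p-2$ turns to rise from the bottom to the top. By then, the leak has reduced their relative distance to about $2^{-(p-2)B}$. The timing moves both of them by a constant factor, so placing the threshold between them takes about $2^{(p-2)B}$ different drives.

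2. Uncertain timing is essential. If all decay factors equal $\lambda$, then one neuron with the single weight $(1+\lambda+\dots+\lambda^{m-2})^{-1}$ computes $\mathrm{DIV}_m$. In contrast, for any fixed interval $J$, however short, $\kappa(\mathrm{DIV}_p,J)$ grows at least linearly in $p$.

3. Two gaps remain. On the full range $(0,B]$, we locate the coefficient of $B$ only between $p-2$ and $p$. For fixed $F$ with $p(F)\ge3$, we locate the optimal number of neurons only between linear and polynomial in $B$.

### 3.2. Unrestricted Gaps

**Corollary 3.6 (Characterization of universal representation).** *An order function is represented on all inputs by a feedforward SNN with $h\in(0,\infty)$ if and only if it is finite-state and all its groups are $2$-groups.*

Sufficiency is Theorem 3.2(1), since finite $2$-groups are solvable. For necessity, apply Theorem 3.3 to the uniform law on $[B-1,B]$ and let $B\to\infty$.

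Without leak, that is, for $h=\infty$, a neuron with weight $1/2$ represents $\mathrm{DIV}_3$. So the remark in [HTKS, Section 3.1] that finite $h$ is at least as expressive as $h=\infty$ does not extend to all monotone scaling functions. The theorems of that paper are not affected.

### 3.3. Random Gaps

**Theorem 3.7 (No preferred residue).** *Let a single-input SNN have fan-in at most $K$ or precision at most $K$. Let its input have independent gaps drawn from a gap law with parameters $(\mu,\beta)$, and let $p$ be a prime with $(p-2)\mu>K+2+\log\beta$. Then, almost surely,*
$$\limsup_{T\to\infty}\frac1T\,\big|\{t\le T:\ t\equiv r\ (\mathrm{mod}\ p),\ \text{the output spikes at event }t\}\big|$$
*is the same for all $r\in\mathbb Z_p$.*

## 4. Examples of Cheap and Expensive Functions

- **Functions with bounded memory.** The finite and the Markovian functions of [HTKS] have only trivial groups. Fan-in $3$ therefore suffices for all of them.

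- **Single-input functions.** Such a function is finite-state exactly when $F(\mathbb N)$ is eventually periodic. Its largest group is then cyclic, with the least eventual period as its order. Hence $F$ is representable on all inputs if and only if $F(\mathbb N)$ is eventually periodic with a power of two as period.

- **Small dividers.** Take $h=20$ ms and pauses of up to one second, so that $B\approx72.1$. Then $\mathrm{DIV}_8$ needs fan-in $1$. However, $\mathrm{DIV}_3$ needs fan-in at least $69$, and $\mathrm{DIV}_7$ needs at least $356$.

- **Poisson input.** For the same $h$ and a Poisson input of rate $10$ Hz, we have $\mu\approx7.2$ and may take $\beta=1$. Theorem 3.7 then applies to every network of precision at most $16$ and every prime $p\ge5$.

## 5. Proofs for Main Results

We first prove the upper bounds and then the lower bounds. Lemmas 5.1, 5.2 and 5.4 are proved in the appendices.

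### 5.1. Proof of the Representation Theorem

By causality, we may assume that the input is infinite. A *signal* is a sequence indexed by the events, with values in a finite set, that is encoded by the spikes of finitely many neurons.

**Lemma 5.1 (Digital operations).** *For all input timings, the following signals can be produced with fan-in at most $3$ and integer weights.*

1. *The output of any Boolean circuit applied to $t\bmod4$ and to the values of given signals at the last $m$ events, with blanks before the first event. The cost is polynomial in $m$ and the size of the circuit.*
2. *Every $2^k$-th spike of a given neuron.*
3. *The state of a two-state automaton whose transition map at each event is specified by a signal.*

**Lemma 5.2 (Measuring gaps).** *With fan-in at most $b+2$, precision at most $b$ and $O(b+d)$ neurons, an SNN can produce at each event the binary digits of a number $\tilde\lambda_t\in2^{-b}\mathbb Z\cap[0,1)$ with $0\le\lambda_t-\tilde\lambda_t\le2^{-b}$.*

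The main building block is a divider that works on a suitable subsequence of the events.

**Proposition 5.3 (Divider).** *Let $p\ge3$ and $D>0$. Suppose that a signal marks events $t_1<t_2<\dots$ such that, with $t_0:=0$,*

- *(a) $t_{n+1}-t_n\le4$ for $n\ge0$;*
- *(b) $\lambda_{t_{n+1}}\le1/4$ whenever $n\ge1$ and $t_{n+1}=t_n+1$;*
- *(c) $\tau_{t_{n+p-1}}-\tau_{t_n}\le D$ for $n\ge1$.*

*Then an SNN of size polynomial in $p$ and $D$, with fan-in and precision at most $D+4\log p+12$, spikes exactly at $t_p,t_{2p},t_{3p},\dots$.*

*Proof.* The count is held by one neuron. Its drive depends on the timing, but not on the count.

*Step 1: An ideal drive.* Put
$$\theta:=\frac1{3p},\qquad\eta:=\frac{2^{-\lceil D\rceil}}{6p},\qquad\Lambda_{k,n}:=2^{-(\tau_{t_n}-\tau_{t_k})}.$$
Call $k\ge1$ *tight* if $t_{k+1}=t_k+1$. Define recursively
$$v_n:=1-\eta-\sum_{k=\max(1,n-p+2)}^{n-1}a_k\Lambda_{k,n},\qquad a_k:=\begin{cases}v_k,&k\text{ tight},\\ \theta,&\text{otherwise}.\end{cases}\tag{5.1}$$
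By (b), the $i$-th largest tight index $k<n$ has $\Lambda_{k,n}\le4^{-i}$. Hence
$$\sum_{k<n,\ k\text{ tight}}\Lambda_{k,n}\le\tfrac13.\tag{5.2}$$
Induction gives $1-\eta\ge v_n\ge1-\eta-(p-2)\theta-\frac13\ge\frac13$. In particular, $\theta\le a_k\le1$.

The ideal drive is
$$u_{t_n}:=v_n,\qquad u_{t_n+1}:=-\lambda_{t_n+1}(v_n-\theta)\quad\text{if }n\ge1\text{ is not tight},$$
and zero at all other events. Thus, if an unmarked event follows $t_n$, it withdraws all of the contribution $v_n$ except $\theta$.

*Step 2: The ideal trajectory.* Let $m\ge0$ be a multiple of $p$ with $x_{t_m}=0$. The drive is nonpositive strictly between $t_m$ and $t_{m+1}$, so the potential stays zero there. Induction on $n$ gives
$$y_{t_n}=v_n+\sum_{k=m+1}^{n-1}a_k\Lambda_{k,n},\qquad m<n\le m+p.$$
Indeed, for $n<m+p$ this value lies in $[\frac13,1-\eta]$ by (5.1), and a subsequent withdrawal leaves the potential positive. So no reset occurs between $t_{m+1}$ and $t_{m+p}$. For $n=m+p$, the sum has one more term than the sum in (5.1), and (c) yields
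$$y_{t_{m+p}}=1-\eta+a_{m+1}\Lambda_{m+1,m+p}\ge1-\eta+\theta2^{-D}\ge1+\eta.$$
The neuron therefore spikes exactly at $t_p,t_{2p},\dots$, and $|y_t-1|\ge\eta$ at every event.

By (a), each cycle has at most $4p$ events. Decay and clipping at zero do not enlarge errors, and a common spike removes them. Consequently, every drive $\tilde u$ with
$$\sup_t|\tilde u_t-u_t|\le\eta/(5p)\tag{5.3}$$
produces the same spikes.

*Step 3: Computing the drive without feedback.* Apply Lemma 5.2 with
$$b:=\lceil D\rceil+\lceil4\log p\rceil+8.$$
Write (5.1) as $v=\Phi(v)$ for an affine map $\Phi$ on bounded sequences. Let $\tilde\Phi$ be obtained by replacing every $\lambda_t$ with $\tilde\lambda_t$. By (5.2) and $\tilde\lambda_t\le\lambda_t$, the map $\tilde\Phi$ contracts the supremum norm by the factor $1/3$.

Each $\Lambda_{k,n}$ in (5.1) is a product of at most $4p$ decay factors, so $\|\tilde\Phi(v)-v\|_\infty\le4p^22^{-b}$. The $b$-th iterate $\tilde v:=\tilde\Phi^b(0)$ therefore satisfies
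$$\|\tilde v-v\|_\infty\le3^{-b}+6p^22^{-b}.$$
Define $\tilde u$ like $u$, using $\tilde v$ and $\tilde\lambda$, and round it to $2^{-b}\mathbb Z$. Then
$$|\tilde u_t-u_t|\le(6p^2+3)2^{-b}\le7p^22^{-b}\le\eta/(5p),$$
which is (5.3).

The value $\tilde u_t$ depends only on the marks and measurements at the last $4pb+1$ events. It is obtained from them by rational arithmetic in time polynomial in $p$ and $b$. Since $\tilde u_t\in(-1,1)$, we can write
$$\tilde u_t=1-\sum_{i=0}^b\epsilon_{t,i}2^{-i},\qquad\epsilon_{t,i}\in\{0,1\}.$$
Lemma 5.1(1) provides these digits and a neuron that spikes at every event. We connect the digits to the counting neuron with weights $-2^{-i}$, and the latter neuron with weight $1$. Fan-in and precision are at most $b+2\le D+4\log p+12$. ∎

*Proof of Theorem 3.2.* We use the Krohn–Rhodes theorem in the following form (Krohn and Rhodes, 1965; Eilenberg, 1976).

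> Every finite automaton with transition monoid $M$ is a homomorphic image of a subautomaton of a cascade. Each component of the cascade either has two states, or is a simple group acting on itself that is a quotient of a group contained in $M$.

In a cascade, the transition of a component is determined by the current letter and the previous states of the earlier components. We apply the theorem to $Q_F$. Since $F$ is solvable, the simple groups are cyclic of prime order at most $p(F)$.

Lemma 5.1 implements the two-state components, the connections between components, and the output. This proves (1). The bound in (2) increases with $p$. It thus remains to produce, within that bound, the running sum $s_t:=c_1+\dots+c_t$ of a signal $c_t\in\mathbb Z_p$ for an odd prime $p$.

A divider cannot simply wait while $c_t=0$, because of condition (c). We therefore keep several dividers running and store the sum in their occasional omissions.

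*Step 1: Ticks.* Event $1$ is a *tick*. Event $t\ge2$ is a tick if $t-1$ is not a tick or if $\lambda_t\le1/4$. The latter condition is detected by the first two digits in Lemma 5.2 (see Appendix A), so the ticks are available by Lemma 5.1(3). Consecutive ticks are at most two events apart and at most $B+\min(B,2)$ apart in time.

*Step 2: Omissions.* Fix a power of two $L\ge p$ and call every $L$-th tick a *checkpoint*. Its *value* is the sum of the $c_t$ after the previous checkpoint, or from the start, up to and including the current one. For $j=1,\dots,p-1$, let $\mathcal R_j$ consist of all ticks except the checkpoints of value $j$. Lemma 5.1 provides these signals.

Each $\mathcal R_j$ satisfies (a) and (b). Between the first and the last of $p$ consecutive elements of $\mathcal R_j$, at most one tick is omitted. So (c) holds with
$$D:=p\,(B+\min(B,2)).$$
We attach a divider to each $\mathcal R_j$.

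*Step 3: Readout.* The residue $n_j(t):=|\mathcal R_j\cap[1,t]|\bmod p$ is the number of marks since the last spike of the $j$-th divider, or since the start. It is therefore a function of the last $4p$ events. Since $p$ is odd, we have $\sum_{j=1}^{p-1}j\equiv0$, and the total number of ticks cancels:
$$-\sum_{j=1}^{p-1}j\,n_j(t)\equiv\text{the sum of the values of all checkpoints up to }t\pmod p.$$
Adding the at most $2L$ increments since the last checkpoint gives $s_t$, again by Lemma 5.1(1). The resource bounds are those of Proposition 5.3. ∎

*Proof of Theorem 3.5.* The lower bound follows from Theorem 3.3 with the uniform law on $[B-2/p,B]$.

For the upper bound, we have $\lambda_t\le2^{1-B}\le1/4$. So Proposition 5.3 applies with all events marked and $D=(p-1)B$. The first $\lfloor B\rfloor-1$ digits of $\tilde\lambda_t$ always vanish. Moreover,
$$1-\tilde u_t\le2\eta+\tfrac43\,2^{1-B}<2^{2-B},$$
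so the first $\lfloor B\rfloor-1$ digits $\epsilon_{t,i}$ vanish as well. Deleting all these digits lowers the fan-in from $b+2$ to $b+3-\lfloor B\rfloor\le(p-2)B+4\log p+14$. ∎

### 5.2. Proof of the Lower Bound

The *state* of a network with $N$ neurons is its vector of potentials in $[0,1]^N$.

**Lemma 5.4 (Close states).** *Let an SNN represent $F$ on $J$. There is an $\varepsilon>0$ with the following property. Suppose that two finite inputs with gaps in $J$ lead to states that have the same zero coordinates and supremum distance at most $\varepsilon$. Then their words are equivalent. In particular, $F$ is finite-state.*

Fix $K\ge0$, a gap law with parameters $(\mu,\beta)$, and an integer $q\ge3$ with
$$(q-2)\mu>K+2+\log\beta.\tag{5.4}$$
We first show that a single neuron cannot keep $q$ histories apart.

**Lemma 5.5 (Capacity of one neuron).** *Let $\xi_1,\xi_2,\dots$ be independent with the given law, let $\lambda_t=2^{-\xi_t}$, and let $W$ be a finite set satisfying (2.2). Consider $q$ solutions of (2.1) with arbitrary fixed initial values in $[0,1]$. Suppose that their drives at event $t$ lie in $W$ and are measurable functions of $\xi_1,\dots,\xi_t$. Then, almost surely, if all $q$ drives eventually agree, two of the solutions eventually have the same status.*

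*Proof.* Write $\tau_t=\xi_1+\dots+\xi_t$ and $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$.

*Step 1: Close potentials are rarely separated.* Let $m_t\ge m_t'$ be the two largest of the $q$ potentials after event $t-1$. If $m_t>m_t'>0$, put $r_t:=1-m_t'/m_t$. Otherwise put $r_t:=1$. Let $E_t$ be the event that $m_t>m_t'>0$ and
$$\lambda_tm_t'\le1-w<\lambda_tm_t\quad\text{for some }w\in W.$$
Any such $w$ lies in $(0,1)$. It confines $\xi_t$ to an interval of length $-\log(1-r_t)$, which is at most $2r_t$ if $r_t\le1/2$. With $R:=2^{K+1}\beta\ge2$, we obtain
$$\mathbb P(E_t\mid\mathcal F_{t-1})\le Rr_t,$$
the case $r_t>1/2$ being trivial.

Put $Y_t:=\mathbb 1(E_t)\max\{0,-\log(Rr_t)\}$. On $(0,1]$, the function $s\log(1/s)$ is at most $1$ and $s\log^2(1/s)$ is bounded. Hence $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le1$ and $\sup_t\mathbb EY_t^2<\infty$. In particular, $\sum_tY_t^2/t^2$ converges almost surely. Together with the strong laws for martingale differences and for independent variables, this gives, almost surely,
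$$Y_t=o(t),\qquad\sum_{s\le t}Y_s\le t+o(t),\qquad\tau_t=\mu t+o(t).\tag{5.5}$$

Fix an outcome satisfying (5.5). Suppose for a contradiction that the drives eventually agree, but that every two solutions differ in status infinitely often. From now on, we consider only events after the drives have become equal.

*Step 2: The solutions take turns.* The $q$ potentials are always distinct, since two equal potentials would stay equal. So at most one solution is reset to zero at each event. If it is reset by clipping, it was the lowest and remains the lowest. If it spikes, it was the highest and becomes the lowest, and all others move up by one rank.

There are infinitely many spikes. Otherwise the ranking would eventually be constant, and the $q-1\ge2$ upper solutions would all have status $0$ from then on. Let $t_1<t_2<\dots$ be the events with a spike, and put $z_n:=\lambda_{t_n}m_{t_n}$.

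Since $q\ge3$, we have $m'_{t_n}>0$. Exactly one solution spikes, so $E_{t_n}$ occurs with $w=u_{t_n}$. In particular,
$$1\ge z_n\ge\min\{1-w:w\in W,\ w<1\}>0,$$
and $\log z_n$ is bounded.

*Step 3: Accounting for the leak.* Put $k:=q-2$. The two lowest solutions just before $t_n$ are the two highest just before $t_{n+k}$, and neither is reset in between. Their difference only decays during this time, and at time $\tau_{t_n}$ it is at most $z_n$. Therefore
$$r_{t_{n+k}}\,z_{n+k}\le z_n\,2^{-(\tau_{t_{n+k}}-\tau_{t_n})}.$$
Taking logarithms and using that $E_{t_{n+k}}$ occurs, we find
$$\tau_{t_{n+k}}-\tau_{t_n}\le\log R+Y_{t_{n+k}}+\log z_n-\log z_{n+k}.\tag{5.6}$$
By (5.5), this implies $\tau_{t_M}-\tau_{t_{M-k}}=o(t_M)$ as $M\to\infty$.

Now sum (5.6) over $n\le M-k$. The left-hand sides add up to
$$\sum_{j=0}^{k-1}\tau_{t_{M-j}}-O(1)=k\mu\,t_M+o(t_M).$$
On the right, the terms $\log z_n$ telescope. Since $M\le t_M$, the total is at most $(\log R+1)t_M+o(t_M)$. Thus $(q-2)\mu\le K+2+\log\beta$, contradicting (5.4). ∎

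Next we show that many neurons together cannot hold a prime that none of them holds alone.

Fix an SNN with fan-in or precision at most $K$, a state $\mathbf x$, and a finite set $V\subset\Sigma^+$. A *block* consists of a uniformly chosen word from $V$ and $\max_{\mathsf v\in V}|\mathsf v|$ independent gaps from the gap law. The $i$-th gap precedes the $i$-th letter, and surplus gaps are ignored. Let $\Omega$ be the space of independent sequences of blocks indexed by $\mathbb Z$, with the left shift $S$.

For $\omega\in\Omega$ and $n\in\mathbb Z$, *run $n$* starts in state $\mathbf x$ and reads the blocks $n,n+1,\dots$. Two runs belong to the same *class* if every neuron eventually has the same status in both. If $C\subseteq\mathbb Z$ is a class for $\omega$, then $C-1$ is a class for $S\omega$.

**Proposition 5.6 (Capacity of a network).** *Let $\Gamma$ be a finite group, and let $\gamma:\Omega\to\Gamma$ be measurable and such that $(\omega,c)\mapsto(S\omega,c\,\gamma(\omega))$ is ergodic on $\Omega\times\Gamma$. Suppose that some classes are measurably assigned labels $c(\omega,C)\in\Gamma$, that a labeled class exists with positive probability, and that*
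$$c(S\omega,C-1)=c(\omega,C)\,\gamma(\omega),\tag{5.7}$$
*where one side is defined exactly when the other is. Then $\Gamma$ is solvable and all prime divisors of $|\Gamma|$ are smaller than $q$.*

*Proof. Step 1: A tree of small degree.* Number the neurons $1,\dots,N$ so that predecessors come first. Write $n\sim_in'$ if the neurons $1,\dots,i$ eventually have the same statuses in runs $n$ and $n'$. The equivalence classes of $\sim_0,\dots,\sim_N$ form the levels of a rooted tree $\mathcal T(\omega)$, whose leaves are the classes defined above.

In runs related by $\sim_{i-1}$, neuron $i$ eventually receives the same drive. Apply Lemma 5.5 to this neuron in any $q$ fixed runs, after conditioning on all words and on the gaps before the latest of the $q$ starts. There are countably many such choices. So, almost surely, each vertex has fewer than $q$ children.

*Step 2: The children are cyclically ordered.* Take a vertex at level $i-1$ and choose one run from each of its children. As in Step 2 of Lemma 5.5, their potentials at neuron $i$ are eventually distinct. Each later event either preserves their ranking or moves the highest to the bottom. Their cyclic order is therefore eventually constant.

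This order does not depend on the chosen runs. To see this, take two runs from the same child, and suppose that a third run below the same vertex has its potential between theirs at a sufficiently late event. The status is monotone in $y_t$. So the third run shares their status and stays between them at all later events, which puts it in the same child.

*Step 3: A finite group extension.* The shift induces an isomorphism $\mathcal T(\omega)\to\mathcal T(S\omega)$ that preserves the cyclic orders. There are countably many isomorphism types, and $S$ is ergodic. Hence $\mathcal T(\omega)$ is almost surely isomorphic to one fixed tree $\mathcal T$ with cyclic orders. We choose the isomorphisms measurably, for instance by using a fixed enumeration of $\mathbb Z$ to break ties. The shift then acts through a measurable map $\alpha:\Omega\to G$, where $G$ is the group of automorphisms of $\mathcal T$ preserving the cyclic orders.

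Let $G_i$ be the subgroup fixing level $i$ pointwise. Then $G_{i-1}/G_i$ embeds in a product of cyclic groups of orders below $q$. So $G$ is solvable, and all prime divisors of $|G|$ are below $q$. It suffices to show that $\Gamma$ is a quotient of a subgroup of $G$.

*Step 4: Passing to an ergodic component.* Consider the measure-preserving map $\hat S(\omega,g):=(S\omega,\alpha(\omega)g)$ on $\Omega\times G$. Fix a leaf $l$ of $\mathcal T$ that is labeled with positive probability, and set $c(\omega,g):=c(\omega,gl)$. This function is defined on an invariant set of positive measure, where $c\circ\hat S=c\,\gamma$.

By ergodicity of $S$, every invariant set has almost surely constant fiber size over $\Omega$. We can therefore choose an invariant subset $Z$ of the domain of $c$ with minimal positive measure. The map $\hat S$ is ergodic on $Z$.

Right multiplication by $a\in G$ commutes with $\hat S$. Up to null sets, $Za$ is thus either equal to $Z$ or disjoint from it. It follows that almost every fiber of $Z$ is a left coset of $H:=\{a\in G:Za=Z\}$.

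For $a\in H$, the function $z\mapsto c(za)c(z)^{-1}$ is invariant on $Z$, so it equals a constant $\phi(a)$. Then $\phi(aa')=\phi(a')\phi(a)$, and $a\mapsto\phi(a)^{-1}$ is a homomorphism $H\to\Gamma$. Finally, the set
$$\{(\omega,c(\omega,g)):(\omega,g)\in Z\}\subseteq\Omega\times\Gamma$$
is invariant and has fibers of size $|\phi(H)|$. By the assumed ergodicity, it has full measure. Hence the homomorphism is onto. ∎

*Proof of Theorem 3.3.* By Lemma 5.4, $F$ is finite-state. Let $\Gamma$ be a nontrivial group of $F$. For each element of $\Gamma$, choose a nonempty word inducing it, and let $V$ be the set of these words. This is possible because the identity of $\Gamma$ is a positive power of any other element.

For each $s\in Q_F$, fix a finite input with gaps in $J$ whose word lies in $s$. Take $|Q_F|$ parallel copies of the network, and let $\mathbf x$ be the state in which copy $s$ has read the input chosen for $s$. Passing to these copies changes neither fan-in nor precision.

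Fix a gap law on $J$ and an integer $q$ satisfying (5.4). Let $\gamma_k\in\Gamma$ be induced by block $k$. Define $\Pi_k\in\Gamma$ for $k\in\mathbb Z$ by $\Pi_0=1_\Gamma$ and $\Pi_{k+1}=\Pi_k\gamma_k$.

Suppose that runs $n$ and $n'$ are in the same class. Eventually their states have the same zero coordinates, and each event multiplies every coordinate of their difference by $\lambda_t$ or by $0$. Almost surely, the difference tends to zero. By Lemma 5.4, for large $k$,
$$s\cdot\gamma_n\cdots\gamma_k=s\cdot\gamma_{n'}\cdots\gamma_k\qquad\text{for all }s\in Q_F.$$
Thus $\Pi_n^{-1}\Pi_{k+1}=\Pi_{n'}^{-1}\Pi_{k+1}$, and so $\Pi_n=\Pi_{n'}$.

We may therefore label the class of $n$ by $\Pi_n^{-1}$. Since $\Pi_{n-1}(S\omega)=\gamma_0^{-1}\Pi_n(\omega)$, the labels satisfy (5.7) with $\gamma=\gamma_0$. For uniform $c\in\Gamma$, the elements $(c\,\Pi_k)_{k\in\mathbb Z}$ are independent and uniform, are independent of the gaps, and determine $c$ and all the words. The system on $\Omega\times\Gamma$ is thus a Bernoulli shift, hence ergodic.

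By Proposition 5.6, $\Gamma$ is solvable and all prime divisors of $|\Gamma|$ are below $q$. Taking $K$ to be the fan-in and $q$ large shows that $F$ is solvable. If the asserted inequality failed, then $p(F)\ge3$ and $q=p(F)$ would satisfy (5.4). A group of $F$ with order divisible by $p(F)$ would then give a contradiction. ∎

### 5.3. Proof for Random Gaps

*Proof of Theorem 3.7.* In the setting of Proposition 5.6, let $V$ consist of the only letter, and take $\mathbf x=0$ and $q=p$. Events are now indexed by $\mathbb Z$. For a class $C$, let $\delta_r(\omega,C)$ be the upper density of the events $t\ge0$ with $t\equiv r\pmod p$ at which the output spikes. This does not depend on the run chosen in $C$, and
$$\delta_r(S\omega,C-1)=\delta_{r+1}(\omega,C).$$

If the vector $(\delta_r)_r$ is not constant, its $p$ cyclic shifts are distinct, because $p$ is prime. In that case, label $C$ by the unique $c\in\mathbb Z_p$ for which $(\delta_{r-c})_{r=0}^{p-1}$ is lexicographically largest. These labels satisfy (5.7) in the additive group $\mathbb Z_p$ with $\gamma\equiv1$. The map $(\omega,c)\mapsto(S\omega,c+1)$ is ergodic because $S^p$ is ergodic.

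If labeled classes existed with positive probability, Proposition 5.6 would give $p<p$. So the vector is almost surely constant for every class. Run $1$ has the law of the network in the theorem, which proves the claim. ∎

## A. Explicit Constructions for the Auxiliary Modules

*Proof of Lemma 5.1.* We use three gates from [HTKS, Section 4]. Weights $(2,2)$ give the union of two spike trains, and weights $(2,-2)$ give their difference. In both cases the potential is always zero. A neuron with the single weight $1$ passes on every second spike, because the threshold is strict and a positive potential remains positive under decay. Chains of such neurons prove (2).

A tree of unions gives a neuron that spikes at every event. Taking differences from it gives negation, so all Boolean circuits are available. Splitting this train twice into its odd and even spikes gives the *clocks* $\mathbb 1(t\equiv i\bmod4)$.

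To delay a binary signal $z$, we follow [HTKS, Appendix C] and use one neuron for each $i\in\mathbb Z_4$, with drive
$$z_t\,\mathbb 1(t\equiv i-1)+\mathbb 1(t\equiv i)-\mathbb 1(t\equiv i+1).$$
It spikes exactly when $t\equiv i$ and $z_{t-1}=1$. The union over $i$ is the delayed signal. Delaying the constant signal identifies the blanks. This proves (1).

For (3), identify the states $s_t$ with elements of $\mathbb Z_2$, and group the events in fours. The composite transition of group $k$ has the form $s\mapsto as+a'$. By (1), the pair $(a,a')$ is available throughout group $k+1$. For $k=0$, we use the constant map to the initial state. During group $k+1$, a memory neuron receives the four drives
$$a-1,\quad a',\quad1,\quad1,$$
through two connections of weights $\pm1$.

Consider the bit $\mathbb 1(x_t>0)$ of this neuron. Drive $-1$ clears it and drive $0$ keeps it. Drive $1$ flips it and causes a spike exactly when the bit was $1$. By induction, the bit equals $s_{4k}$ after the first two drives. The third drive reveals $s_{4k}$ as a spike at event $4k+3$, and the fourth restores the bit.

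The current state $s_t$ is now determined by the latest such reading, or by the initial state, together with at most six recent transitions. So it is available by (1). ∎

*Proof of Lemma 5.2.* We use the classical method of successive approximation. For each $i\in\mathbb Z_4$ and $k=1,\dots,b$, take a neuron with

- weight $1$ from the clock $i-1$,
- weight $1-2^{-k}$ from the clock $i$,
- weight $-1$ from the clock $i+1$, and
- weight $-2^{-j}$ from the neuron $(i,j)$, for each $j<k$.

The clock $i+1$ resets its potential to $0$, and the clock $i-1$ raises it to exactly $1$. By induction on $k$, the neuron can spike only at events $t\equiv i$. There, its spike indicator is
$$e_k=\mathbb 1\Big(\lambda_t>2^{-k}+\sum_{j<k}e_j2^{-j}\Big).$$
Hence $\tilde\lambda_t:=\sum_{k\le b}e_k2^{-k}$ satisfies $0\le\lambda_t-\tilde\lambda_t\le2^{-b}$. Moreover, $\lambda_t\le1/4$ holds exactly when $e_1=e_2=0$. Taking unions over $i$ provides the digits at all events. ∎

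## B. Proof of the Lemma on Close States

*Proof of Lemma 5.4.* Let $W$ be the finite set of all possible drives of the $N$ neurons, and put
$$\rho:=\min\{\vartheta-w:\ \vartheta\in\{0,1\},\ w\in W\cup\{0\},\ w<\vartheta\}>0.$$
Choose $\varepsilon\in(0,\rho)$ so small that $2N|W|\log\frac{\rho}{\rho-\varepsilon}$ is less than the length of $J$. Call two states *close* if they have the same zero coordinates and distance at most $\varepsilon$.

Take two close states. Call a gap $\xi$ *bad* if some neuron has potentials $x<x'$ in these states, in either order, such that
$$2^{-\xi}x\le\vartheta-w<2^{-\xi}x'\qquad\text{for some }\vartheta\in\{0,1\},\ w\in W.$$
In that case $x>0$, because the zero coordinates agree. Hence $\vartheta-w\ge\rho$ and $x'>\rho$. For each neuron and each pair $(\vartheta,w)$, the bad gaps therefore lie in an interval of length
$$\log\frac{x'}x\le\log\frac\rho{\rho-\varepsilon}.$$
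By the choice of $\varepsilon$, some gap in $J$ is not bad.

Apply any letter after this gap to both states. By induction along the network, every neuron has the same drive and the same status in both cases. The outputs agree, and the new states are again close. Repeating this step, we can append any word to both inputs, with gaps in $J$ and with identical outputs. Since the network represents $F$ on $J$, the two original words are equivalent.

Finally, $[0,1]^N$ is a finite union of sets of pairwise close states, and every word has a timing with gaps in $J$. So $Q_F$ is finite. ∎
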